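# Rebracketing Context-Free Grammars into Tree Automata of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**abstract**

Sakakibara's algorithm learns a context-free grammar from structural data in time polynomial in the size of the minimum tree automaton for its unlabelled derivation trees. This automaton can be exponentially larger than the grammar. We ask how small it becomes when a few brackets may be moved. For a binary grammar with $\nu$ nonterminals and $k$ terminals, we show that moving at most $\varepsilon m$ brackets in each tree with $m$ leaves brings the number of states down to $\nu^{\alpha}$, where $\alpha$ depends only on $k$ and $\varepsilon$. The language is unchanged, and no node or symbol is added. The optimal $\alpha$ is determined up to an absolute constant factor for all $k$ and $\varepsilon$, and it is asymptotic to $\log(4k)/(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. We also show that the worst-case size of the chain-free invertible normal form of a grammar of size $g$ is $2^{\Theta(\log^2 g)}$.

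## 1 Introduction

Sakakibara [14] proves that context-free grammars can be learned from queries about their *skeletons*, the derivation trees with the nonterminals erased. The time bound is polynomial in the number of states of the minimum deterministic tree automaton for the skeletons and in the size of the counter-examples. For a grammar with $\nu$ nonterminals, the subset construction gives at most $2^\nu$ states [7, 11], and exponential growth cannot be avoided. A different algorithm is unlikely to help. For the grammar of a nondeterministic finite automaton the skeletons reveal nothing beyond the strings, and under standard cryptographic assumptions such automata cannot be learned with queries in polynomial time [1].

These obstacles assume that every bracket is kept. In this paper we ask whether they persist when the owner of the grammar may move a small fraction $\varepsilon$ of the brackets before teaching it. They do not: for a fixed alphabet of $k$ letters and any fixed $\varepsilon>0$, polynomially many states suffice. The optimal degree of the polynomial is

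$$\Theta\!\left(\frac{\log 4k}{\varepsilon\log(2/\varepsilon)}\right)\ \text{ for all } k\ge1 \text{ and } 0<\varepsilon\le1,\qquad\text{and}\qquad (1+o(1))\,\frac{\log 4k}{\varepsilon\log(1/\varepsilon)}\ \text{ as }\varepsilon\to0 .$$

Informally, moved brackets can signal $\varepsilon\log(1/\varepsilon)$ bits per leaf. While the automaton waits for the $\log\nu$ bits that name a nonterminal, it has to remember $\log 4k$ bits per leaf.

For $\varepsilon=1$ only the language is preserved, and the question becomes that of the size of the classical invertible normal form [7]. To our knowledge, the exponential bound was the best one known for this form when chain rules are excluded. We obtain a polynomial bound for each fixed alphabet and a tight quasi-polynomial bound in general.

The closest earlier idea is due to Crespi Reghizzi and San Pietro [2, 3]. They spread the code of a state over logarithmically many positions of a string, using an enlarged alphabet to carry it. Here only the shape of the tree is available. We write into it by making a few changes that give a fixed hash function a prescribed value, as in steganography by covering codes [6]. The lower bounds are exchange arguments in the spirit of communication with limited nondeterminism [8].

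Other relaxations of equivalence have been studied, such as Parikh equivalence [9] and equivalence up to edit distance with moves [5], but these allow the language to change. Later learning algorithms avoid dead states [4] or use multiplicity automata [10]. Their bounds also refer to automata that can be exponentially larger than the grammar.

## 2 Preliminaries

We write $\log$ for the logarithm to base 2. A *grammar* $G=(N,\Sigma,P,S)$ is a context-free grammar with no empty right-hand side. As for the wide-sense grammars of [14], $S\subseteq N$ is a set of start symbols. The *size* of $G$ is the total number of symbol occurrences in $P$. We call $G$ *binary* if every right-hand side is in $(N\cup\Sigma)^2$, *chain-free* if no right-hand side is in $N$, and *invertible* if no two productions have the same right-hand side. The usual transformations turn a grammar of size $g$ into a binary grammar with $O(g)$ nonterminals that generates the same strings of length at least 2.

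The *skeleton* of a derivation tree is obtained by relabelling every internal node with the symbol $\sigma$. Its *shape* is obtained by erasing the labels of the leaves as well. $K(G)$ denotes the set of skeletons of the derivation trees of terminal strings from start symbols. The number of leaves of a tree $t$ is written $|t|$. If $c$ has exactly one leaf labelled \$, then $c\#t$ is the result of substituting $t$ for that leaf. The number of binary shapes with $m$ leaves is the Catalan number $C_{m-1}$, which is at most $4^{m-1}$ and is $4^m/m^{O(1)}$.

A *tree automaton* consists of a finite state set $Q$, a set of final states, and a map $\delta:(Q\cup\Sigma)^2\to Q$. It evaluates a binary skeleton from the leaves to the root, and $\delta(t)$ denotes the resulting state. For a binary grammar $G$, let $n(G)$ be the least number of states of a tree automaton accepting $K(G)$. An automaton with $n$ states gives an invertible binary grammar with the same skeletons, having the $(n+|\Sigma|)^2$ productions $\delta(x,y)\to xy$. Conversely, an invertible binary grammar becomes an automaton on adding one dead state.

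A *bracket* of a binary tree is the interval of leaf positions below an internal node. For binary trees $s,t$ with the same yield, let $d(s,t)$ be the number of brackets of $s$ that are not brackets of $t$. If the yields differ, let $d(s,t)=\infty$. Trees with the same yield have equally many brackets, so $d$ is symmetric and satisfies the triangle inequality. It is the Robinson–Foulds distance [13] for ordered trees. Counting separately the brackets inside and outside a substituted tree gives

$$d(c\#s,\;c'\#s')=d(c,c')+d(s,s')\tag{1}$$

whenever the right-hand side is finite.

Two binary grammars are *$\varepsilon$-structurally equivalent* if every skeleton $t$ of either one is within distance $\varepsilon|t|$ of a skeleton of the other. Such grammars always generate the same language. The case $\varepsilon=0$ is structural equivalence, and the case $\varepsilon=1$ is ordinary equivalence. Define

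$$f(\nu,k,\varepsilon)=\max_G\ \min_{G'}\ n(G').$$

Here $G$ ranges over the binary grammars with at most $\nu$ nonterminals over $k$ letters, and $G'$ over the binary grammars $\varepsilon$-structurally equivalent to $G$. Let $\alpha^-(k,\varepsilon)$ and $\alpha^+(k,\varepsilon)$ be the lower and upper limits of $\log f(\nu,k,\varepsilon)/\log\nu$ as $\nu\to\infty$. Since $f$ is nondecreasing in $\nu$, a lower bound on $\alpha^-$ may be checked along any sequence $\nu_i\to\infty$ with $\log\nu_{i+1}/\log\nu_i\to1$.

The following two propositions estimate the number of trees near a given tree.

**Proposition 1** *Let $t$ be a binary tree with $m$ leaves, and let $0<x\le m$. At most $(11m/x)^x$ binary trees are within distance $x$ of $t$.*

*Proof.* A tree at distance $i$ is obtained by deleting $i$ brackets and then making the tree binary again. After the deletion, a node with $a+2$ children can be made binary in $C_{a+1}\le4^a$ ways, and the numbers $a$ sum to $i$. So the count is at most $\sum_{i\le x}\binom mi4^i\le(4em/x)^x$. Q.E.D.

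An *$r$-variant* of $t$ is a binary tree within distance $r$ of $t$ whose root divides the leaves at the same place as the root of $t$.

**Proposition 2** *A binary tree with $m\ge16$ leaves has at least $(m/(4r))^r$ $r$-variants for each integer $r$ with $1\le r\le m/4$.*

*Proof.* The internal nodes other than the root form a forest with at least $m-4$ edges and maximum degree at most 3. Its edges can be properly coloured with three colours, so it has a matching of size at least $(m-4)/3\ge m/4$.

The rotation at an edge of this forest exchanges $\sigma(\sigma(t_1,t_2),t_3)$ and $\sigma(t_1,\sigma(t_2,t_3))$. It replaces the bracket of the lower endpoint by a bracket crossing it, and keeps all other brackets. It also preserves every other edge of the matching, together with the three intervals involved in the rotation at that edge. We may therefore rotate at any $r$ edges of the matching. The result is an $r$-variant, and its missing brackets identify the chosen edges. Finally, $\binom ar\ge(a/r)^r$ for $a\ge r$. Q.E.D.

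## 3 The rebracketing algorithm

Let $G=(N,\Sigma,P,S)$ be binary, with $|N|=\nu\ge2$ and $|\Sigma|=k$. Fix $0<\varepsilon\le1/8$ and an integer $j\ge1$. For larger $\varepsilon$, the construction for $1/8$ is used.

We shall cut a derivation tree into pieces and make each piece announce the label of its root. A piece with many terminal leaves does so by its shape. A piece that mainly joins other pieces may be too small for this, so the pieces below it each carry one digit of its message.

Let $M=\lceil\nu^{1/j}\rceil$ and $Z=\{1,\dots,M\}^{j+1}$. The elements of $Z$ are called *tokens*. Through a fixed surjection from $\{1,\dots,M\}^j$ onto $N$, the first $j$ digits of a token $\tau$ determine a nonterminal $name(\tau)$. The last digit is the *spare digit*. Let $r\ge2$ be the least integer such that, with $\ell=\lceil r/\varepsilon\rceil$,

$$(4\varepsilon)^{-r}>|Z|\ln\!\left(|Z|\,4^{2\ell+j}\right).\tag{2}$$

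Then $\ell\ge16$ and $r\le\varepsilon\ell$. As $\nu\to\infty$ we have $r\log(1/(4\varepsilon))=(1+o(1))\log|Z|$, and hence

$$\ell=(1+o(1))\,\frac{(1+1/j)\log\nu}{\varepsilon\log(1/(4\varepsilon))}.\tag{3}$$

**Lemma 3** *There is a map $h$ from the binary shapes with between $\ell$ and $2\ell+j$ leaves to $Z$ that takes every value in $Z$ on the $r$-variants of each such shape. For fixed $\varepsilon$ and $j$, it can be computed in time polynomial in $\nu$.*

*Proof.* Choose the values of $h$ independently and uniformly. By Proposition 2, each shape has at least $(4\varepsilon)^{-r}$ variants. A given token is therefore missed on them with probability at most $\exp(-(4\varepsilon)^{-r}/|Z|)$. There are fewer than $4^{2\ell+j}$ shapes, so by (2) the expected number of failing pairs of a shape and a token is less than 1. The number of shapes is polynomial in $\nu$ by (3), and the method of conditional expectations finds a map with no failing pair. Q.E.D.

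A *piece* is a binary tree with internal label $\sigma$ and leaves in $\Sigma\cup Z$. It may be a single leaf. A piece is *small* if it has fewer than $\ell$ terminal leaves and at most $j$ token leaves. A piece $p=\sigma(p_1,p_2)$ is *full* if $p_1$ and $p_2$ are small but $p$ is not. A full piece is of one of two kinds, and has a value $val(p)\in Z$.

- It is *wide* if it has more than $j$ token leaves. Then $val(p)$ is the string of spare digits of its first $j+1$ token leaves.
- Otherwise it is *long*. Then it has at least $\ell$ terminal leaves and at most $2\ell+j$ leaves in all, and $val(p)$ is the value of $h$ on its shape.

An $r$-variant of a long piece is again long, because the two subtrees of the root keep their yields.

We first define a grammar $U$, which does not depend on $P$ or $S$. Its nonterminals are the small pieces other than single terminals. For each pair of small pieces $p_1,p_2$, with $p=\sigma(p_1,p_2)$, it has the production

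$$p\to p_1\,p_2\quad\text{if $p$ is small},\qquad\qquad val(p)\to p_1\,p_2\quad\text{if $p$ is full}.$$

Thus $U$ is binary and invertible.

Write $A\vdash p$ if, after each token in $p$ is replaced by its name, the internal nodes can be labelled to give a partial derivation tree of $G$ with root $A$. In particular, $name(\tau)\vdash\tau$. The *rebracketed grammar* $G'$ has the nonterminals of $U$. It keeps the production belonging to $p=\sigma(p_1,p_2)$ in the following cases.

- $p$ is small.
- $p$ is wide and $name(val(p))\vdash p$.
- $p$ is long and $name(val(p))\vdash p^\circ$ for some piece $p^\circ$ with $d(p,p^\circ)\le r$.

The start symbols of $G'$ are the nonterminals $p$ such that $A\vdash p$ for some $A\in S$.

The next algorithm converts a derivation tree of $G$ into a skeleton of $G'$.

**The Rebracketing Algorithm RA**

```
For each internal node v, from the leaves upward;
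   let p(v) be the subtree at v, cut off at its highest
      marked proper descendants, which become leaves;
   If p(v) has more than j marked leaves then mark v as wide;
   else if p(v) has at least ℓ terminal leaves then mark v as long;
For each marked node v;
   let τ(v) be any token whose name is the label of v;
For each marked node v, from the root downward;
   If v is wide then
      for i = 1, ..., j+1, set the spare digit of the token of
         the i-th marked leaf of p(v) to the i-th digit of τ(v);
   If v is long then
      replace p(v) by an r-variant on whose shape h equals τ(v);
Output the skeleton of the resulting tree.
```

**Theorem 4** *The grammar $G'$ is invertible and $\varepsilon$-structurally equivalent to $G$. Both its number of nonterminals and $n(G')$ are at most $\nu^{(1+o(1))\beta}$, where*

$$\beta=\left(1+\frac1j\right)\frac{\log4k}{\varepsilon\log(1/(4\varepsilon))}+j+1 .$$

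*Here $o(1)\to0$ as $\nu\to\infty$ for fixed $\varepsilon$ and $j$, uniformly in $k$ and $G$. The grammar $G'$ can be constructed in time polynomial in this bound.*

*Proof.* Invertibility is inherited from $U$. A small piece that is not a single leaf is the left-hand side of exactly one production. Expanding it until only terminals and tokens remain reproduces the piece itself. Hence, if a derivation tree of $G'$ is cut at the nodes labelled by tokens, it falls into a top part that is a start symbol and, below each token $\tau$, a full piece of value $\tau$ whose production was kept. Conversely, every tree assembled in this way is derived by $G'$.

Let $t'\in K(G')$, and cut its derivation tree in this way. Replace each long piece $p$ by the piece $p^\circ$ given in the definition of $G'$. Now the top part is derived in $G$ from a start symbol, and the part below each token $\tau$ is derived from $name(\tau)$. These derivations fit together, so the resulting skeleton $t$ is in $K(G)$. Different pieces have disjoint sets of terminal leaves, so there are at most $|t'|/\ell$ long pieces. By (1),

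$$d(t,t')\le r|t'|/\ell\le\varepsilon|t'|.$$

In the other direction, let $t\in K(G)$, and run RA on a derivation tree with skeleton $t$. The token $\tau(v)$ can be changed only by the nearest marked proper ancestor of $v$, so it is final when the last loop reaches $v$. Label each marked leaf of each $p(v)$ with its final token.

If $v$ is unmarked, then $p(v)$ is small. If $v$ is marked, each child of $v$ is a terminal, a marked node or an unmarked internal node. So $p(v)$ is full and of the kind indicated by the mark. Moreover, $name(\tau(v))\vdash p(v)$ before any replacement. The last loop leaves below $v$ a full piece of value $\tau(v)$, and the production of this piece is kept in $G'$.

The part above the highest marked nodes is small, is not rebracketed, and is derived from a start symbol of $G$. (It is a single token if the root is marked.) Therefore the output $t'$ is in $K(G')$, and $d(t,t')\le\varepsilon|t|$ as before.

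There are at most $4^{a+b}\binom{a+b}{b}k^a|Z|^b$ pieces with $a$ terminal leaves and $b$ token leaves. So the number of small pieces is at most

$$\ell\,(j+1)\,(4k)^{\ell}\,\bigl(4(\ell+j)|Z|\bigr)^{j}.$$

The stated bound follows from (3) and $|Z|^j=\nu^{j+1+o(1)}$. To construct $G'$, we examine all pairs of small pieces and try at most $4^{2\ell+j}$ candidates $p^\circ$ for each. The relation $\vdash$ is decided from the leaves upward in polynomial time. Q.E.D.

Recall from [14] that a *structural membership query* asks whether a skeleton belongs to the target set. A *structural equivalence query* proposes a grammar and receives either confirmation or a skeleton on which it errs. For a binary target $H$ over a fixed alphabet, Theorem 3 of [14] finds a grammar with skeleton set $K(H)$ from these queries, in time polynomial in $n(H)$ and the maximum size of a counter-example.

**Corollary 5** *Fix $k$ and $\varepsilon>0$. Every binary grammar $G$ with $\nu$ nonterminals has an $\varepsilon$-structurally equivalent grammar $G'$ that Sakakibara's algorithm learns, from a teacher for $G'$, in time polynomial in $\nu$ and the maximum size of a counter-example. A learner that knows $\nu$ needs only structural equivalence queries.*

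*Proof.* The first claim follows from Theorem 4 with $j=1$. For the second, the learner computes $U$. Every skeleton has exactly one labelling by the productions of $U$. The learner proposes the grammar whose productions and start symbols are those used in the labellings of the counter-examples received so far. By induction, this grammar is contained in $G'$. So each counter-example lies in $K(G')$ and contributes a new production or start symbol, and there are only polynomially many of these. Q.E.D.

Note that the rebracketing is done on the teacher's side. Corollary 5 does not give an efficient learner from a teacher for $G$ itself.

## 4 The lower bounds

We first show that the leading constant in Theorem 4 is optimal. Our grammar guesses a linear form and applies it to a long vector, but reveals the guess only afterwards. The movable brackets are too few to convey the guess in advance.

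**Theorem 6** *For every $k\ge1$,*

$$\liminf_{\varepsilon\to0}\ \varepsilon\log(1/\varepsilon)\,\alpha^-(k,\varepsilon)\ \ge\ \log4k .$$

*Proof.* Fix an integer $C\ge10$ and put

$$\theta=C\log4k-3\log4C>0,\qquad b=\left\lfloor\frac{\log(11/\varepsilon)}{\theta}\right\rfloor+1,\qquad D=\left\lfloor\frac1{C\varepsilon}\right\rfloor-b-2 .$$

Fix $\varepsilon$ small enough that $D>b$. Let $r$ be a large integer, and let $F$ be the field with $q=2^{\lfloor\theta r\rfloor}$ elements.

There are $(4k)^{Cr}/r^{O(1)}$ binary skeletons with $Cr$ leaves. By Proposition 1, at most $(11C/3)^{3r}$ of them lie within distance $3r$ of any one. Since $11/3<4$, for large $r$ we can greedily choose $q$ of them with pairwise distances greater than $3r$. Denote these by $\langle x\rangle$ for $x\in F$.

We also need a map $\varphi:F^b\to F^D$ such that each $(b+1)$-dimensional subspace of $F^D$ is orthogonal to $\varphi(y)$ for at most $D(b+1)$ vectors $y$. It exists by the usual argument for subspace-evasive sets (cf. [12]). Indeed, with $a=D(b+1)+1$, a uniformly random map fails with probability at most

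$$q^{D(b+1)}\,q^{ba}\,q^{-(b+1)a}=1/q .$$

Let $comb(t_1,\dots,t_i)=\sigma(\cdots\sigma(\sigma(t_1,t_2),t_3)\cdots,t_i)$, and fix a letter $\mathtt a\in\Sigma$. For $u\in F^D$, $y\in F^b$ and $z\in F$, put

$$t(u,y,z)=comb\bigl(\langle u_1\rangle,\dots,\langle u_D\rangle,\ \underbrace{\mathtt a,\dots,\mathtt a}_{r},\ \langle y_1\rangle,\dots,\langle y_b\rangle,\ \langle z\rangle\bigr).$$

These skeletons have $((D+b+1)C+1)r\le r/\varepsilon$ leaves. By (1), any two of them are at distance greater than $3r$.

There is a binary grammar $G$ with

$$K(G)=\{\,t(u,y,\varphi(y)\cdot u)\mid u\in F^D,\ y\in F^b\,\}.$$

It uses one nonterminal for each internal node of each $\langle x\rangle$. On the spine of the comb, a nonterminal records its position, the vector $y$, and the part of the sum $\varphi(y)\cdot u$ accumulated so far. So $\nu_r=qCr+(D+r+b)q^{b+1}=q^{b+1+o(1)}$ nonterminals suffice.

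Let $G'$ be $\varepsilon$-structurally equivalent to $G$, and let $\delta$ be the transition map of its minimum automaton. For $0\le i\le r$, write

$$t(u,y,z)=c_i(y,z)\#s_i(u),$$

where $s_i(u)$ is the comb of $\langle u_1\rangle,\dots,\langle u_D\rangle$ and $i$ copies of $\mathtt a$. For each pair $(u,y)$, choose a member of $K(G')$ within distance $r$ of $t(u,y,\varphi(y)\cdot u)$. It retains at least one of the $r+1$ brackets at the roots of $s_0(u),\dots,s_r(u)$. By (1), for some $i$ it can be written as $c'\#s'$ with

$$d\bigl(c',c_i(y,\varphi(y)\cdot u)\bigr)\le r,\qquad d\bigl(s',s_i(u)\bigr)\le r .$$

Fix such an $i$, and give the pair $(u,y)$ the *colour* $(i,\delta(s'))$. There are at most $(r+1)\,n(G')$ colours. By Proposition 1, at most $(r+1)(11/\varepsilon)^r$ of them occur with any fixed $u$.

We claim that if $(u,y)$ and $(\tilde u,\tilde y)$ have the same colour, then $\varphi(y)\cdot\tilde u=\varphi(y)\cdot u$. Let their chosen skeletons be $c'\#s'$ and $\tilde c'\#\tilde s'$, and put $z=\varphi(y)\cdot u$. Since $\delta(s')=\delta(\tilde s')$, the skeleton $c'\#\tilde s'$ is in $K(G')$. It is therefore within distance $r$ of a member of $K(G)$. It is also within distance $2r$ of $t(\tilde u,y,z)$. By the triangle inequality, that member of $K(G)$ is $t(\tilde u,y,z)$ itself, which proves the claim.

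Call a colour *large* if it occurs with more than $q^b$ vectors $u$. The differences of these vectors span a space of dimension at least $b+1$. By the claim, this space is orthogonal to $\varphi(y)$ for every $y$ occurring with the colour. So a large colour occurs with at most $D(b+1)$ vectors $y$.

Since $b\theta>\log(11/\varepsilon)$, for large $r$ we have

$$q^b>(r+1)(11/\varepsilon)^r\,D(b+1).$$

Hence every $u$ occurs with some colour that is not large. It follows that $q^D\le(r+1)\,n(G')\,q^b$. Letting $r\to\infty$ gives

$$\alpha^-(k,\varepsilon)\ge\frac{D-b}{b+1}.$$

As $\varepsilon\to0$, the right-hand side is asymptotic to $\theta/(C\varepsilon\log(1/\varepsilon))$. Finally, $\theta/C\to\log4k$ as $C\to\infty$. Q.E.D.

For large alphabets we use a second example, which remains hard even when every bracket may move. Let $|\Sigma|=2^\kappa$ and $q=2^{\kappa c}$ for integers $\kappa,c\ge1$. Identify $\Sigma^c$ with the field $F$ of $q$ elements, and regard $u\in F^D$ as a polynomial of degree less than $D$. Define

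$$L=\{\,y\,z\,u\,y'z'\mid u\in F^D,\ y,y'\in F,\ z=u(y),\ z'=u(y')\,\}.$$

This language has $q^{D+2}$ strings, all of length $m=(D+4)c$.

**Lemma 7** *Suppose that $D\ge4$, $2D\le\sqrt q$ and $m<q$.*

*(a) $L$ has a binary grammar with at most $q^8$ nonterminals and size at most $q^{10}$, all of whose skeletons have the same shape.*

*(b) Let $H$ be an invertible grammar for $L$, not necessarily binary. If the members of $K(H)$ have at most $\sqrt q$ shapes, then $H$ has at least $\frac12q^{(D-3)/2}$ productions.*

*Proof.* (a) A finite automaton guesses $y,z,y',z'$ in its initial state and then checks the string deterministically. Besides the guess, it stores the position, the part of the current field element read so far, and the partial evaluations of $u$ at $y$ and $y'$. This takes at most $(m+1)q^7\le q^8$ states.

Use the states as nonterminals and the final states as start symbols. Include $B\to Aa$ for each transition from $A$ to $B$ on a letter $a$, and $B\to aa'$ whenever $aa'$ leads from an initial state to $B$. The size is at most $3(q^9+q^6)\le q^{10}$, and all skeletons are combs with $m$ leaves.

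(b) Let $H$ have $\pi$ productions. Some shape is the shape of a derivation tree for every string in a set $W\subseteq L$ with $|W|\ge q^{D+3/2}$. We use only derivation trees of this shape.

Let $v$ be the lowest node of the shape that lies above all positions of $u$. Divide the children of $v$ into an initial group and a final group, at a boundary strictly inside $u$. One group covers at least half of the positions of $u$. We treat the case of the initial group; the other case is the same with the roles of $yz$ and $y'z'$ exchanged. The initial group covers no position of $y'z'$.

Let the *type* of $yzuy'z'\in W$ consist of the labels of the children in the initial group, the elements $y$ and $z$, and the part of $u$ not covered by that group. These labels form a prefix of fixed length of a right-hand side, so there are at most $\pi q^{D/2+2}$ types. By invertibility, the labels are determined by the letters below them. Hence the type depends only on the pair $(y,u)$.

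Consider a pair $(y,u)$ that occurs in $W$. If no other such pair has its type, we use the bound of $q$ strings with this pair, one for each $y'$. Otherwise, fix a pair $(y,\tilde u)$ of the same type with $\tilde u\ne u$. For any $yzuy'z'\in W$, exchanging the subtrees in the initial group shows that $yz\tilde uy'z'\in L$. So $y'$ is a root of $u-\tilde u$, and fewer than $D$ strings of $W$ have the pair $(y,u)$. Altogether,

$$q^{D+3/2}\le|W|\le\pi q^{D/2+3}+Dq^{D+1}.$$

The last term is at most $\frac12q^{D+3/2}$, which gives the bound on $\pi$. Q.E.D.

We can now answer the question of the introduction.

**Theorem 8** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$ and $0<\varepsilon\le1$,*

$$c_1\,\frac{\log4k}{\varepsilon\log(2/\varepsilon)}\ \le\ \alpha^-(k,\varepsilon)\ \le\ \alpha^+(k,\varepsilon)\ \le\ c_2\,\frac{\log4k}{\varepsilon\log(2/\varepsilon)} .$$

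*Moreover, for every $k\ge1$ and for either sign,*

$$\lim_{\varepsilon\to0}\ \varepsilon\log(1/\varepsilon)\,\alpha^\pm(k,\varepsilon)=\log4k .$$

*Proof.* The limit follows from Theorem 6 and from Theorem 4 with $j=\lceil\varepsilon^{-1/2}\rceil$. The general upper bound follows from Theorem 4 with $j=1$, applied to $\min(\varepsilon,1/8)$.

For the general lower bound, we first observe that $\alpha^-\ge1$. The language consisting of one string $\mathtt a^{2^\nu}$ has a binary grammar with $\nu$ nonterminals. Any equivalent binary grammar $G'$ has finitely many skeletons, so no state of its automaton repeats along a path of an accepted skeleton. Thus $2^\nu\le2^{n(G')}$. Together with Theorem 6, this settles the case $k=1$.

For $k\ge2$, put

$$\kappa=\lfloor\log k\rfloor,\qquad \rho=\varepsilon\log(11/\varepsilon),\qquad D=\lfloor\kappa/(2\rho)\rfloor-4 .$$

Suppose that $D\ge4$. For large $c$, let $G$ be the grammar of Lemma 7(a) over $2^\kappa$ of the letters. Let $G'$ be $\varepsilon$-structurally equivalent to $G$. By Proposition 1, the number of shapes in $K(G')$ is at most

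$$(11/\varepsilon)^{\varepsilon m}=2^{\rho(D+4)c}\le\sqrt q .$$

Applying Lemma 7(b) to the grammar of the minimum automaton for $K(G')$, we get

$$(n(G')+k)^2\ge\tfrac12q^{(D-3)/2}.$$

Letting $c\to\infty$ with $\nu=q^8$ gives

$$\alpha^-\ge\frac{D-3}{32}\ge\frac{\kappa}{64\rho}-\frac14 .$$

If $D<4$, the last expression is negative, so it is still a lower bound. Combining it with $\alpha^-\ge1$ gives $\alpha^-\ge\kappa/(80\rho)$. This suffices, because $\kappa\ge\frac14\log4k$ and $\rho\le4\varepsilon\log(2/\varepsilon)$. Q.E.D.

Since Theorem 4 is uniform in the alphabet and Lemma 7(b) allows right-hand sides of any length, the same arguments determine the cost of the invertible normal form.

**Corollary 9** *Every grammar of size $g$ over $k$ letters has an equivalent invertible grammar in Chomsky normal form of size $g^{O(\log2k)}$, and hence one of size $2^{O(\log^2g)}$. For infinitely many $g$, there is a grammar of size at most $g$ for which every equivalent chain-free invertible grammar has size $2^{\Omega(\log^2g)}$.*

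*Proof.* Take a binary grammar with $O(g)$ nonterminals for the strings of length at least 2, and apply Theorem 4 with $\varepsilon=1/8$ and $j=1$. In the result, replace each terminal $a$ by a new nonterminal $T_a$ with the production $T_a\to a$. Make $T_a$ a start symbol if the string $a$ is in the language. This grammar is invertible and has size $g^{O(\log 2k)}$. Unused letters can be discarded, so we may assume $k\le g$.

For the lower bound, use Lemma 7 with $c=1$, $D=\lfloor\kappa/12\rfloor-4$ and $\kappa$ large. By part (a), we may take $g=2^{10\kappa}$. In a chain-free grammar, a derivation tree with $m$ leaves has fewer than $3m$ nodes. So there are at most $4^{3m}\le2^{\kappa/2}=\sqrt q$ possible shapes. By part (b), a chain-free invertible grammar for $L$ has at least $\frac12\,2^{\kappa(D-3)/2}=2^{\Omega(\log^2g)}$ productions. Q.E.D.
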